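# The evolvability of lossy compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organisms are thought to compress their environments efficiently because information is costly and because the resulting optimization problem is convex. We examine both reasons in a finite population, in the weak-mutation limit, where a mutation rewires one sensor, usually by copying another. When information is free and each environmental state has enough sensors, selection and drift carry the codebook to within $\varepsilon$ of Shannon's rate-distortion curve in polynomial time, from every founder and for every bounded distortion measure. When information has a price $\lambda>0$, the approach can be doubly logarithmic in time. For $N$ equiprobable states, a sufficient but polynomial number of sensors, and $\ln N\ll\ln t\ll N$, the worst-case excess cost at time $t$ is $\lambda\ln[\kappa N/(e\ln t)]+o(1)$, where $\kappa$ is the price measured against drift. The obstruction is general: in every such environment with bounded penalties, a lineage with a bounded number of percepts establishes no new one for a time exponential in $N$. In this model, a price on information is not needed for efficient codes to evolve, and it can keep them from evolving.

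---

An animal that uses one alarm response for hawks and eagles has thrown information away. Rate-distortion theory says how little information it could keep at the same cost in errors, and the theory gives good accounts of human perception [1] and of color vocabularies [2]. It does not say how a lineage would come to have such a code.

Marzen and DeDeo [3] give the natural answer. An organism pays for its mistakes and for the information it processes. The sum of these costs is convex in the codebook, so even simple selection ought to find the minimum. Their predictions about low- and high-fidelity perception, like their later work on universality [4], describe that minimum. We ask whether evolution gets there, and how long it takes.

We answer both questions in an explicit population-genetic model, with no assumption of randomness or geometry in the environment. There are three results.

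First, no information cost is needed. If mutations tend to reuse existing percepts, selection on errors alone puts individual organisms on the rate-distortion curve in polynomial time. Population size determines where on the curve they land.

Second, an information cost creates barriers despite convexity. A new percept starts out attached to a few states, which makes it very informative, and therefore very expensive, each time it is used. We find the resulting worst-case tradeoff between time and efficiency, including its additive constant.

Third, these barriers occur in every environment with many equiprobable states and bounded penalties. A small repertoire of percepts cannot grow, even when the penalties change.

The closest earlier work is Tlusty's. He showed that drift gives an ensemble of molecular codes a free energy of rate-distortion form [5], studied how drift combines with an explicit information cost [6], and raised the possibility of glassy dynamics on rugged code landscapes [7]. Zamir and Rose [8] showed that an adaptive string-matching encoder performs a kind of natural selection that mimics the Blahut–Arimoto algorithm. Simulated populations of signalers approach the information bottleneck bound [9], and a role for drift in neural coding is argued in Ref. [10]. To our knowledge, none of this work bounds the time a finite population needs in an arbitrary environment, or identifies the barrier studied here.

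## I. Rate Distortion Theory in a Finite Population

There are $N\ge2$ environmental states $x$, with probabilities $p(x)$, and $M\ge2$ possible percepts $r$. Using $r$ in state $x$ costs $d(x,r)\in[0,d_{\max}]$. The environments of Ref. [3] have $M=N$ and $d(x,x)=0$. Information is measured in nats.

An organism has $L$ sensors, of which $L_x=Lp(x)$ respond to state $x$. We write $\ell=\min_xL_x$. A genome $f$ wires each sensor $i$ to a percept $f_i$. When $x$ occurs, one of its sensors fires at random. If $n_{xr}$ of these sensors are wired to $r$, the codebook is
$$p(r|x)=n_{xr}/L_x .$$
Let $n_r=\sum_xn_{xr}$. Write $D(f)$ for the average distortion of this codebook and $I(f)$ for its mutual information. Fitness is
$$\exp[-D(f)-\lambda I(f)].$$
This is the linear tradeoff of Ref. [3], with $\lambda\ge0$ the price of information.

A mutation rewires one sensor. It either copies the wiring of another sensor, as in gene conversion, or picks a percept at random. Precisely, a mutation of sensor $i$ chooses $r$ with probability
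$$\frac{m_r+\alpha}{L-1+M\alpha},\tag{1}$$
where $m_r$ counts the other sensors wired to $r$. The constant $\alpha>0$ sets the rate of innovation.

We work in the standard weak-mutation limit [11], in which each mutation is fixed or lost before the next appears. In a Moran population of size $P\ge2$, a mutant of relative fitness $w$ fixes with probability $\phi(w)/P$, where
$$\phi(w)=\frac{P}{1+w^{-1}+\dots+w^{-(P-1)}} .$$
The resident genome $f_t$ is then a continuous-time Markov chain. Its transition rates $Q(f,f')$ are Eq. (1) times $\phi(w)$. The unit of time is the mean interval between mutations of one sensor along a line of descent.

As usual for such models [12, 13], the chain is reversible. Its stationary law is
$$\pi(f)\propto e^{-L[bD(f)+\kappa I(f)]}\prod_r(\alpha)_{n_r},\qquad b=\frac{P-1}{L},\quad\kappa=b\lambda,\tag{2}$$
where $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. Define the effective tradeoff $\beta=b/(1+\kappa)$, so that
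$$\frac1\beta=\lambda+\frac{L}{P-1}.\tag{3}$$
We judge a genome by its *excess cost*,
$$\Delta(f)=D(f)+\frac{I(f)}\beta-\min_{D}\Big[D+\frac{R(D)}\beta\Big],$$
where $R(D)$ is Shannon's rate-distortion function. The codebook of $f$ lies at most $\beta\Delta(f)$ nats above the curve $R(D)$.

Two functions govern the dynamics. With $g(z)=(z+1)^{z+1}/z^z$ and $g(0)=1$, put
$$\omega(J)=\ln\frac{N\,g(J/N)}{g(J)},\qquad\Gamma_J=\kappa\sum_{j=0}^{J-1}[\omega(j)-\omega(J)].$$
Informally, $\omega(J)$ bounds the extra information a percept carries, per added sensor, because it has only $J$ sensors. The quantity $\Gamma_J$ bounds the barrier to reaching that size. We will see that
$$\omega(0)=\ln N,\qquad0\le\omega(J)\le\ln(1+N/J),\qquad\Gamma_0=0,\qquad\Gamma_J\le\kappa(J+1).\tag{4}$$

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, with the following property. Let $\lambda\ge0$, let $J\ge0$ be an integer, and let $\varepsilon,\delta\in(0,1)$. Suppose that*
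$$\ell\ \ge\ C\,\frac{(1+\kappa)M+\kappa N}{\varepsilon}+C\,\frac{(1+\kappa)(\ln L+\beta d_{\max})(\Gamma_J+\ln(L/\delta))}{\varepsilon^2}.\tag{5}$$
*Then for every distortion measure with values in $[0,d_{\max}]$, every founder $f_0$, and every time*
$$t\ \ge\ C\,\frac{ML^5(\ln L+b\,d_{\max}+\kappa\ln N)^2}{\varepsilon^2\delta^2}\;e^{\Gamma_J},\tag{6}$$
*we have $\Delta(f_t)\le\lambda\,\omega(J)+\varepsilon/\beta$ with probability at least $1-\delta$.*

All proofs are in the Supplementary Information. We have not tried to optimize the polynomial in Eq. (6).

Taking $J\gg N$ shows that, given enough sensors, the population eventually reaches the optimum for the tradeoff in Eq. (3), whatever the price. Thus $\Delta$ is the right measure of progress. The time needed depends sharply on whether $\lambda$ is zero.

## II. The Free-Information Regime

When $\lambda=0$, both the term $\lambda\omega(J)$ and the barrier $\Gamma_J$ vanish.

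**Corollary.** *Suppose that fitness depends on distortion alone, and that*
$$\ell\ge CM/\varepsilon+C(\ln L+\beta d_{\max})\ln(L/\delta)/\varepsilon^2 .$$
*Then from any founder, at any time beyond a polynomial in $L$, $P$, $d_{\max}$ and $1/\delta$,*
$$I(f_t)\le R(D(f_t))+\varepsilon$$
*with probability at least $1-\delta$. On the same event, the codebook minimizes $I+\beta D$ to within $\varepsilon$, for $\beta=(P-1)/L$.*

This describes the codebook of a single organism, with no averaging over lineages or over time. The organism is never rewarded for economy. Even so, no code with the same distortion uses appreciably less information.

Counting explains why mutual information appears. Roughly $e^{LH[\mathcal R|X]}$ genomes share a given codebook. Copying gives each of them a weight roughly proportional to $e^{-LH[\mathcal R]}$. The product is $e^{-LI}$, so drift acts as an information price of $L/(P-1)$. This is the second term in Eq. (3).

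Copying matters here. Under uniform mutation the codebook would approach $p(r|x)\propto e^{-bd(x,r)}$, which is generally off the curve.

Counting describes only the equilibrium. To bound the time, we show that every inefficient codebook has a percept whose number of sensors tends to grow. A population that is likely to be inefficient therefore carries a probability current, and a current produces entropy. Only a polynomial amount of entropy can ever be produced. The argument does not require the chain to have mixed.

## III. The Costly-Information Regime

Now let $\lambda>0$. Theorem 1 with $J=0$ guarantees an excess cost of at most about $\lambda\ln N$ in polynomial time. This is a weak guarantee, since $\lambda\ln N$ is the price of recording $N$ equiprobable states without any compression. Larger $J$ improves it at an exponential cost in time. The next result shows that this tradeoff is exact.

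**Theorem 2.** *Fix $\alpha,b,\lambda>0$. Let $N\to\infty$, with $N^3\le L\le N^{O(1)}$ and $P=bL+1$. Let $t$ satisfy $\ln t/\ln N\to\infty$ and $\ln t/N\to0$. Consider environments with $N$ equiprobable states, $M\le N$ and $d_{\max}\le N$, and set*
$$\Delta^*(t)=\lambda\ln\frac{\kappa N}{e\ln t}.\tag{7}$$
*For each fixed $\eta>0$:*

*(i) $\Delta(f_t)\le\Delta^*(t)+\eta$ with probability tending to one, uniformly over these environments and over founders.*

*(ii) For a suitable environment and founder, with probability tending to one, $\Delta(f_{t'})\ge\Delta^*(t)-\eta$ at all times $t'\le t$.*

In the worst case, then, squaring the time available lowers the excess cost by only $\lambda\ln2$.

To see where the barrier comes from, consider a percept with $J\ll N$ sensors. It occurs in at most $J$ states, so each use conveys at least $\ln(N/J)$ nats. It may be an excellent percept once it is spread over many states. On the way there, each sensor it recruits must save about $\lambda\ln(N/eJ)$ in distortion to pay for itself.

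This is consistent with convexity. Mutual information is not differentiable at a codebook with an unused percept, and a nonsmooth convex function can be minimal along every coordinate without being minimal [14]. A direction of improvement exists, but it changes many rows of the codebook at once. Making the mutations finer, by raising $L$ at fixed $\kappa$, does not lower the barrier.

## IV. Evolution and Frozen Perception

Theorem 2 is about the worst case. Its mechanism operates in every large environment with equiprobable states and bounded penalties.

**Theorem 3.** *Fix $\alpha,b,\lambda,d_{\max}>0$. There are constants $c,C>0$ with the following property. Suppose the $N$ states are equiprobable and $L\ge MN\ln N$. Let $S$ be any set of $k$ percepts, and let $J$ be an integer with $1\le J\le cN/k$. Suppose the founder wires at most $J/2$ sensors to each percept outside $S$. Then the probability that some percept outside $S$ acquires $J$ sensors by time $t$ is at most*
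$$CM(1+t)\,2^{-J/2}.$$
*This holds for every distortion measure with values in $[0,d_{\max}]$, even one that varies in time.*

For bounded $k$ and polynomial $M$, the repertoire therefore cannot grow for a time exponential in $N$. Throughout that time,
$$D(f_t)\ge\frac1N\sum_x\min_{s\in S}d(x,s)-o(1),$$
because the percepts outside $S$ hold at most a fraction $MJ/L\le c/\ln N$ of the sensors. A percept that falls out of such a repertoire is equally hard to recover.

As an example, take a random environment of the kind introduced in Ref. [3], with independent off-diagonal penalties uniform on $[0,1]$, and let $L=N^3$. The synonym codebook of that paper gives $R(D)\le\ln(1/D)+o(1)$. For $\beta>1$, the optimal total cost is thus at most $(1+\ln\beta)/\beta+o(1)$. If $\lambda>0$, a lineage founded on a fixed set of $k$ percepts has, with high probability,
$$\Delta(f_t)\ge\frac1{k+1}-\frac{1+\ln\beta}{\beta}-o(1)$$
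for an exponentially long time. This is positive when $\beta$ is large. A second population with the same $\beta$, but with $\lambda=0$, has the same optimal codebooks and approaches the optimal cost in polynomial time.

Drift can also supply the force that keeps organisms out of the high-fidelity regime of Ref. [3]. If states are equiprobable and every confusion costs at least $d_{\min}$, that paper's lower bound gives $I\ge(1-D/d_{\min})\ln N-\ln2$. The Corollary gives $I\le\beta d_{\max}+\varepsilon$. So even when information is free, holding $D$ a fixed fraction below $d_{\min}$ requires $P/L$ to grow at least like $\ln N$, for fixed $d_{\max}$.

## V. Discussion

A code that lies near the rate-distortion curve is often read as evidence of selection against the use of information. The Corollary provides a null model in which that inference fails. By Eq. (3), the slope of the curve at an evolved code measures the sum of a real price and a drift term.

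The two terms can be told apart by their dynamics. When compression comes from drift alone, position on the curve tracks population size, and the code becomes efficient again after the environment changes. When it comes from a real price, small repertoires in complex environments reflect their history.

These conclusions concern mutations that rewire one sensor at a time, in the weak-mutation limit. They do not apply to a learning rule, such as the Blahut–Arimoto iteration, that adjusts a percept across all states at once. Nor do they apply to a mutation that duplicates a whole percept. Theorem 3 also needs bounded penalties, so it does not cover the exponential and log-normal ensembles of Ref. [3], where rare catastrophic confusions might seed new percepts. Within these limits, an organism that pays for information in a complex world needs some way of changing many connections together if its repertoire is to grow.

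## Supplementary Information

We first collect elementary facts and a certificate for efficiency. We then prove the main estimate, Lemma 3, and deduce the three theorems.

Three ingredients are standard. The certificate is the dual bound for $R(D)$ [15], evaluated at a particular choice of dual variables. The use of entropy production to study a chain before it mixes follows Liu et al. [16]. The smoothing in time is a version of Stein's interpolation argument [17].

### A. Preliminaries

**Fixation.** Put $\varrho=w^{P-1}$ and $\ln_+=\max(\ln,0)$. The function $\phi$ is increasing, with $\phi(1)=1$, and
$$\phi(w)=\varrho\,\phi(1/w),\qquad\phi(w)\le\min\{P,\ \sqrt\varrho,\ 1+2\ln_+\varrho\}.\tag{S1}$$
The bound $\sqrt\varrho$ is the arithmetic-geometric mean inequality. For the last bound, if $w=e^\sigma>1$ then
$$\phi\le\frac{P\sigma}{1-e^{-P\sigma}}\le1+P\sigma\le1+2\ln\varrho .$$

The identity in (S1), together with Eq. (1), gives detailed balance for Eq. (2). The total rate of leaving any genome is at most $LP$.

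Let $\mu=\alpha/(L-1+M\alpha)$, a lower bound on every mutation probability. If $f$ and $f'$ differ at one sensor, one of the two directions has $\phi\ge1$. Hence
$$\pi(f)Q(f,f')\ge\mu\min\{\pi(f),\pi(f')\}.\tag{S2}$$

**Rewiring.** Consider a sensor for state $x$, and let $m_{xr}$ and $m_r$ be the counts with that sensor left out. Define
$$U_r=\Big[\frac{g(m_r)}{g(m_{xr})}\Big]^{\kappa}e^{-b\,d(x,r)} .$$
Since $LI=LH[X]+\sum_{x,r}n_{xr}\ln n_{xr}-\sum_rn_r\ln n_r$, moving the sensor from $s$ to $r$ has
$$\varrho=\frac{U_r}{U_s},\qquad\frac{\pi(f')}{\pi(f)}=\frac{(m_r+\alpha)U_r}{(m_s+\alpha)U_s}.\tag{S3}$$

**The function $g$.** The usual bounds on $(1+1/z)^z$ give, for real $z\ge0$ and integers $n\ge1$,
$$\max\{z+1,\,ez\}\le g(z)\le e(z+1),\qquad g(n-1)\ge n\,e^{1-1/n}.\tag{S4}$$
We have $g'/g=\ln(1+1/z)>0$ and
$$g''/g=\ln^2(1+1/z)-\frac1{z(z+1)}\le0,$$
because the logarithmic mean exceeds the geometric mean. So $g$ is increasing and concave.

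By Bernoulli's inequality, $\omega'(z)=N^{-1}\ln(1+N/z)-\ln(1+1/z)\le0$. By (S4), $\omega(J)\le\ln(1+N/J)$ and $\omega(J)\to0$ as $J\to\infty$, so $\omega\ge0$.

For $j\le J$ we have $\omega(j)-\omega(J)\le\ln g(J)-\ln g(j)$. The sum $\sum_{j<J}\ln g(j)$ telescopes to $J\ln J$. Therefore, for $J\ge1$,
$$\Gamma_J\le\kappa J(J+1)\ln(1+1/J)\le\kappa(J+1).$$
This proves Eq. (4). Finally, $g(z)\to1$ as $z\to0$, so
$$\omega(J)=\ln\frac{N}{eJ}+o(1)\qquad\text{when }J\to\infty,\ J/N\to0.\tag{S5}$$

### B. A certificate of efficiency

For a genome $f$, define
$$u_x(f)=\sum_sp(s|x)\Big[\ln\frac{n_{xs}}{n_s}+\beta d(x,s)\Big],\qquad c_r(f)=\sum_xe^{\,u_x(f)-\beta d(x,r)} .$$
Sums weighted by $p(s|x)$ run over those $s$ with $n_{xs}\ge1$.

**Lemma 1.** *For every genome, $\beta\Delta(f)\le\max_r\ln c_r(f)$.*

*Proof.* By definition, $I(f)+\beta D(f)=H[X]+\sum_xp(x)u_x$. Take any other codebook, with joint law $p'$, information $I'$ and distortion $D'$. By the log-sum inequality,
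$$I'+\beta D'-I(f)-\beta D(f)=\sum_rp'(r)\sum_xp'(x|r)\ln\frac{p'(x|r)}{e^{u_x-\beta d(x,r)}}\ge-\sum_rp'(r)\ln c_r .$$
Minimize over the other codebook. ∎

**Lemma 2.** *Rewiring one sensor changes each $\ln c_r$ by at most $\xi=(1+\ln L+\beta d_{\max})/\ell$.*

*Proof.* It suffices to prove this bound for each $u_x$. Both genomes arise by adding the sensor to the same arrangement of the other $L-1$. Suppose it is added to percept $s$, and write $a=m_{xs}\le n=m_s$.

If the sensor belongs to a state other than $x$, then $L_xu_x$ changes by $-a\ln(1+1/n)\in[-1,0]$. If it belongs to $x$, the change is
$$\ln\frac{a+1}{n+1}+a\ln\frac{1+1/a}{1+1/n}+\beta d(x,s)\ \in\ [-\ln L,\ 1+\beta d_{\max}].$$
Terms with prefactor $a=0$ are read as zero. In either case, two choices of $s$ give values of $L_xu_x$ that differ by at most $1+\ln L+\beta d_{\max}$. ∎

### C. Inefficient codebooks carry a current

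Take $J,\varepsilon,\delta$ as in Theorem 1, and put $\bar\alpha=\min(\alpha,1)$. Define
$$y_r(f)=(1+\kappa)\ln c_r(f)-\kappa\,\omega(J),\qquad v_*=\frac L{\bar\alpha}e^{\Gamma_J},\qquad\theta=\frac2\varepsilon\ln\frac{40Mv_*}{\varepsilon\delta}.$$
For $C$ large, Eq. (5) implies $M\le L$ and $1/\varepsilon\le L$. It follows that $\theta=O\big((\Gamma_J+\ln(L/\delta))/\varepsilon\big)$, and Eq. (5) then gives
$$\theta(1+\kappa)\xi+\frac{(1+\alpha+\kappa)M+\kappa N}{\ell}\le\frac\varepsilon4 .\tag{S6}$$
Write $\mathcal E(G)=\sum_{\{f,f'\}}\pi(f)Q(f,f')[G(f)-G(f')]^2$, where the sum is over unordered pairs.

**Lemma 3.** *Assume Eq. (5). For every percept $r$ and every probability density $h$ with respect to $\pi$,*
$$\sum_{f:\,y_r(f)\ge\varepsilon}\pi(f)h(f)\le\frac{\delta}{4M}+\frac{288Lv_*}{\mu\varepsilon^2}\,\mathcal E(\sqrt h).$$

*Proof.* We construct a flow that moves sensors into $r$, and show that it has a net outflow wherever $y_r$ is large.

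*Step 1: a reweighting.* Let $v(0)=1$ and
$$\frac{v(j+1)}{v(j)}=\frac{j+1}{j+\bar\alpha}\,\exp\big(\kappa\max\{\omega(j)-\omega(J),0\}\big).$$
Since $j!/(\bar\alpha)_j\le j/\bar\alpha$ for $j\ge1$, we have $1\le v(j)\le v_*$ for $0\le j\le L$. Put
$$\chi(f)=\min\{1,e^{\theta(y_r(f)-\varepsilon)}\},\qquad\nu(f)=\pi(f)\,v(n_r(f))\,\chi(f).$$
By Lemma 2, one rewiring changes $\ln\chi$ by at most $\theta(1+\kappa)\xi$.

*Step 2: the flow.* Take a genome $f$ and a sensor $i$, with state $x$ and percept $s=f_i$. Let $f'$ be $f$ with sensor $i$ wired to $r$. We allow $s=r$, in which case $f'=f$. Define
$$A(f,i)=\frac{n_{xs}(f)}{L_x+M}\,\min\Big\{\frac{\nu(f')}{n_r(f')},\ 4L\,\nu(f)\Big\}.$$

Fix $f'$. A pair $(f,i)$ leading to it is specified by one of the $n_r(f')$ sensors wired to $r$ and by that sensor's former percept $s$. For each such sensor, $\sum_sn_{xs}(f)=\sum_s(m_{xs}+1)=L_x-1+M$. Hence the inflow satisfies
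$$\sum_{(f,i)\to f'}A(f,i)\le\nu(f').\tag{S7}$$

*Step 3: the outflow.* We claim that
$$\sum_iA(f,i)\ge\nu(f)\min\{2,\ e^{y_r(f)-\varepsilon/4}\}.\tag{S8}$$
If the minimum defining $A(f,i)$ equals $4L\nu(f)$ for some $i$, that term alone is at least $2\nu(f)$, because $L_x+M\le2L$.

Otherwise, with counts referring to $f$ unless marked,
$$\frac{\sum_iA(f,i)}{\nu(f)}=\sum_x\frac{L_x}{L_x+M}\sum_sp(s|x)\,Y_{xs},\qquad Y_{xs}=\frac{n_{xs}\,\nu(f')}{n_r(f')\,\nu(f)} .$$
Put $\gamma_x=g(n_{xr})/[N g(n_r/N)]$. Concavity of $g$ gives $\sum_x\gamma_x\le1$. We compare $Y_{xs}$ with
$$\hat Y_{xs}=e^{-\theta(1+\kappa)\xi-\kappa\omega(J)}\;\gamma_x^{-\kappa}\Big(\frac{n_{xs}}{n_s}\Big)^{1+\kappa}e^{b[d(x,s)-d(x,r)]}.$$

Suppose $s\ne r$. Then $m_r=n_r$ and $m_{xr}=n_{xr}$, and the definitions of $v$ and $\omega$ give
$$\frac{(n_r+\alpha)U_r}{n_r+1}\cdot\frac{v(n_r+1)}{v(n_r)}\ge e^{-\kappa\omega(J)}\gamma_x^{-\kappa}e^{-b\,d(x,r)} .$$
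Also $m_s=n_s-1$ and $m_{xs}=n_{xs}-1$. Using (S4) and $m_s+\alpha\le n_se^{\alpha/n_{xs}}$,
$$\frac{n_{xs}}{(m_s+\alpha)U_s}\ge\Big(\frac{n_{xs}}{n_s}\Big)^{1+\kappa}e^{b\,d(x,s)}\,e^{-(\alpha+\kappa)/n_{xs}} .$$
Multiply these two bounds, and use (S3) and the bound on the change in $\chi$. The result is
$$Y_{xs}\ge\hat Y_{xs}\,e^{-(\alpha+\kappa)/n_{xs}}.$$

Suppose $s=r$. Then $Y_{xr}=n_{xr}/n_r$. By (S4),
$$\gamma_x\ge\frac{n_{xr}}{n_r+N}\ge\frac{n_{xr}}{n_r}\,e^{-N/n_{xr}}.$$
Since $\omega(J)\ge0$, this gives $Y_{xr}\ge\hat Y_{xr}\,e^{-\kappa N/n_{xr}}$.

Now apply the arithmetic-geometric mean inequality with weights $p(s|x)=n_{xs}/L_x$. These weights cancel the factors $1/n_{xs}$ in the error terms, whose weighted sum is at most $[(\alpha+\kappa)M+\kappa N]/\ell$. Using $L_x/(L_x+M)\ge e^{-M/\ell}$, the relation $b=(1+\kappa)\beta$, and (S6), we obtain
$$\frac{\sum_iA(f,i)}{\nu(f)}\ge e^{-\varepsilon/4-\kappa\omega(J)}\sum_x\gamma_x^{-\kappa}\big(e^{u_x-\beta d(x,r)}\big)^{1+\kappa}.$$
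By Hölder's inequality and $\sum_x\gamma_x\le1$, the last sum is at least $c_r^{1+\kappa}$. This proves (S8).

*Step 4: comparing inflow and outflow.* For any $f$ and $f'$,
$$h(f)\le\Big(1+\frac\varepsilon8\Big)h(f')+\frac9\varepsilon\big[\sqrt{h(f)}-\sqrt{h(f')}\big]^2 .$$
Multiply by $A(f,i)$ and sum over $(f,i)$. Let $Z=\sum_f\nu(f)h(f)$, and let $Z_0$ be the part of this sum with $y_r\le\varepsilon/2$. On that part $\chi\le e^{-\theta\varepsilon/2}$, so
$$Z_0\le v_*e^{-\theta\varepsilon/2}=\frac{\varepsilon\delta}{40M}.$$

By (S8), the left side sums to at least $(1+\varepsilon/4)(Z-Z_0)$. By (S7), the first term on the right sums to at most $(1+\varepsilon/8)Z$.

For the last term, $A(f,i)\le4Lv_*\min\{\pi(f),\pi(f')\}$. Each unordered pair of distinct genomes arises from at most one $(f,i)$, so (S2) applies term by term. Altogether,
$$\frac\varepsilon8Z\le\frac54Z_0+\frac{36Lv_*}{\mu\varepsilon}\,\mathcal E(\sqrt h).$$
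Finally, $\nu\ge\pi$ wherever $y_r\ge\varepsilon$, so the sum in the lemma is at most $Z$. ∎

### D. Proof of Theorem 1

Let $\mathcal B$ be the set of genomes with $y_r\ge\varepsilon$ for some $r$. Outside $\mathcal B$, Lemma 1 gives
$$\beta\Delta\le\frac{\kappa\omega(J)+\varepsilon}{1+\kappa}\le\beta\lambda\,\omega(J)+\varepsilon .$$
It therefore suffices to show that $F(t)=\Pr(f_t\in\mathcal B)\le\delta$.

Let $h_t$ be the density of the law of $f_t$ with respect to $\pi$. Summing Lemma 3 over $r$,
$$F(t)\le\frac\delta4+K_0\,\mathcal E(\sqrt{h_t}),\qquad K_0=\frac{288MLv_*}{\mu\varepsilon^2}.$$

*Most times are good.* The weights $\prod_r(\alpha)_{n_r}/(M\alpha)_L$ form a probability distribution on genomes, that of the Pólya urn, and each is at least $\mu^L$. Also $0\le D\le d_{\max}$ and $0\le I\le\ln N$. Hence
$$\ln\frac1{\pi(f_0)}\le B:=L\big[\ln(1/\mu)+b\,d_{\max}+\kappa\ln N\big],$$
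and $B\ge2$ under Eq. (5).

The relative entropy of the law of $f_t$ with respect to $\pi$ starts at or below $B$ and stays nonnegative. It decreases at rate
$$\sum_{\{f,f'\}}\pi(f)Q(f,f')\,[h_t(f)-h_t(f')]\ln\frac{h_t(f)}{h_t(f')}\ \ge\ 4\,\mathcal E(\sqrt{h_t}).$$
So $\int_0^\infty\mathcal E(\sqrt{h_t})\,dt\le B/4$. It follows that $F(t)\le\delta/2$ outside a set of times of total length at most $T_0=BK_0/\delta$.

*All late times are good.* The function $F(z)=\langle h_0,e^{zQ}\mathbf 1_{\mathcal B}\rangle_\pi$ is entire. The generator $Q$ is self-adjoint and nonpositive, so for $\operatorname{Re}z\ge0$,
$$|F(z)|\le\|h_0\|_{L^2(\pi)}\le e^{B/2}.$$
On the positive real axis, $|F|\le1$. Hadamard's three-lines theorem, applied in the variable $\ln z$, gives
$$|F(z)|\le e^{B|\arg z|/\pi}\qquad(\operatorname{Re}z>0).$$

On the disc of radius $t/B$ about $t$, we have $|\arg z|\le\pi/(2B)$, so $|F|\le\sqrt e$. Cauchy's estimate then gives $|F'(t)|\le2B/t$.

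Now let $t\ge8BT_0/\delta$. Some $t'\in[t,t+2T_0]$ has $F(t')\le\delta/2$, and so
$$F(t)\le\frac\delta2+\frac{4BT_0}t\le\delta .$$
Since $1/\mu\le L(1+\alpha)/\alpha$, the threshold $8B^2K_0/\delta^2$ is at most the right side of Eq. (6). ∎

The Corollary is the case $\lambda=0$, since $I(f)-R(D(f))\le\beta\Delta(f)$.

### E. Proof of Theorem 2

Fix a small $\zeta>0$.

*(i)* Apply Theorem 1 with $\varepsilon$ and $\delta$ fixed and $J=\lfloor(1-\zeta)\ln t/\kappa\rfloor$. The right side of Eq. (5) is $O(N\ln t)=o(N^2)$, while $\ell\ge N^2$. By Eq. (4), the right side of Eq. (6) is at most $N^{O(1)}t^{1-\zeta}$, which is below $t$ for large $N$. By (S5), with probability at least $1-\delta$,
$$\Delta(f_t)\le\Delta^*(t)-\lambda\ln(1-\zeta)+\varepsilon/\beta+o(1).$$
The estimates are uniform in the environment and founder, and $\zeta,\varepsilon,\delta$ can be taken arbitrarily small.

*(ii)* Let $J=\lceil(1+\zeta)\ln t/\kappa\rceil$ and $a=\lambda\ln(N/eJ)$. Then $0<a\le N$ for large $N$. Use two percepts, with $d(x,0)=a$ and $d(x,1)=0$ for all $x$. The optimal total cost is zero. Let the founder wire every sensor to percept $0$.

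Let $\mathcal A$ be the set of genomes with $n_1=J$. In such a genome, percept $1$ occurs in at most $J$ states, so $LI\ge J\ln(N/J)$. Its weight $e^{-L[bD+\kappa I]}$, relative to the founder's, is therefore at most
$$\exp[\,baJ-\kappa J\ln(N/J)\,]=e^{-\kappa J}.$$
The Pólya probability of $\mathcal A$ is at most one. That of the founder is $(\alpha)_L/(2\alpha)_L\ge\frac12(eL)^{-\alpha}$. Hence
$$\pi(\mathcal A)/\pi(f_0)\le2(eL)^\alpha e^{-\kappa J}.$$

At all times, the law of the chain is at most $\pi/\pi(f_0)$. The stationary flow into $\mathcal A$ equals the flow out, which is at most $LP\,\pi(\mathcal A)$. The expected number of entries into $\mathcal A$ by time $t$ is thus at most
$$t\,LP\,\frac{\pi(\mathcal A)}{\pi(f_0)}\le N^{O(1)}t^{-\zeta}\to0 .$$
Since $n_1$ changes by one at each step, it stays below $J$ until $\mathcal A$ is entered. Until then,
$$\Delta\ge D\ge a(1-J/L)=\Delta^*(t)-\lambda\ln(1+\zeta)-o(1).$$
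Take $\zeta$ small in terms of $\eta$. ∎

### F. Proof of Theorem 3

Let $\tau$ be the first time that a percept outside $S$ has $J$ sensors. Fix $r\notin S$. We bound the rates at which $n_r$ rises and falls before $\tau$.

Put $K=e^{2+d_{\max}/\lambda}$, $z=KJ/N\le Kc/k$, and $q_s=n_s/L$. We take $c$ small enough that $100Kc\le1$. Since $N\ge1/c$, we may also assume $\ln N\ge1$ and $M\alpha\le L$.

Consider a sensor for state $x$ that moves between $r$ and another percept $s$, in either direction. By (S4),
$$g(m_r)\le eJ,\qquad g(m_{xr})\ge1,\qquad g(m_{xs})\le eL/N,\qquad g(m_s)\ge n_s .$$
Also $g(m_{xs})\le g(m_s)$ and $KJ\le N$. Since $b\,d_{\max}=\kappa d_{\max}/\lambda$, these give
$$U_r/U_s\le\min\{(z/q_s)^\kappa,\ N^\kappa\}.\tag{S9}$$

*Gains.* Let $\phi_s$ be the largest value of $\phi$ among moves from $s$ to $r$. The rate at which $n_r$ increases is at most $2(n_r+\alpha)\sum_{s\ne r}q_s\phi_s$. Call $s\in S$ *common* if $q_s\ge1/(100k)$. By (S1) and (S9), the sum has three parts.

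- Common percepts have $\phi_s\le(100Kc)^{\kappa/2}$, and together contribute at most this much.
- Each other $s\in S$ contributes at most $q_s[1+2\kappa\ln_+(z/q_s)]\le q_s+\kappa z$. Their total is at most $1/100+\kappa Kc$.
- Percepts outside $S$ have total weight at most $MJ/L\le c/\ln N$, and have $\phi_s\le1+2\kappa\ln N$. Their total is at most $c(1+2\kappa)$.

For $c$ small, the sum is at most $1/50$. So $n_r$ increases at rate at most $(n_r+\alpha)/25$.

*Losses.* Common percepts hold at least a fraction $0.99-c\ge0.98$ of the sensors. A sensor wired to $r$ therefore mutates to a common percept at rate at least $0.98L/(L+M\alpha)\ge2/5$. By (S9), this move does not lower fitness, so $\phi\ge1$. Thus $n_r$ decreases at rate at least $2n_r/5$.

*Conclusion.* Before $\tau$, the drift of $2^{n_r}$ is at most
$$2^{n_r}\Big[\frac{n_r+\alpha}{25}-\frac{n_r}5\Big]=2^{n_r}\,\frac{\alpha-4n_r}{25}\le C_\alpha,$$
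for a constant $C_\alpha$ depending only on $\alpha$. Summing over $r\notin S$ and stopping at $\min(t,\tau)$ gives
$$2^J\Pr(\tau\le t)\le M\big(2^{J/2}+C_\alpha t\big).$$
Only instantaneous rates were used, so the distortion measure may vary in time. ∎

## References

[1] C. R. Sims, Rate–distortion theory and human perception, *Cognition* **152**, 181 (2016).

[2] N. Zaslavsky, C. Kemp, T. Regier and N. Tishby, Efficient compression in color naming and its evolution, *PNAS* **115**, 7937 (2018).

[3] S. E. Marzen and S. DeDeo, The evolution of lossy compression, arXiv:1506.06138 (2015).

[4] S. Marzen and S. DeDeo, Weak universality in sensory tradeoffs, arXiv:1606.04057 (2016).

[5] T. Tlusty, A model for the emergence of the genetic code as a transition in a noisy information channel, *J. Theor. Biol.* **249**, 331 (2007).

[6] T. Tlusty, Rate-distortion scenario for the emergence and evolution of noisy molecular codes, *Phys. Rev. Lett.* **100**, 048101 (2008).

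[7] T. Tlusty, A simple model for the evolution of molecular codes driven by the interplay of accuracy, diversity and cost, arXiv:1007.4124.

[8] R. Zamir and K. Rose, Natural type selection in adaptive lossy compression, *IEEE Trans. Inf. Theory* **47**, 99 (2001).

[9] N. Imel, R. Futrell, M. Franke and N. Zaslavsky, Noisy population dynamics lead to efficiently compressed semantic systems, NeurIPS Workshop on Information-Theoretic Principles in Cognitive Systems (2023).

[10] Evolution as explanation: the origins of neural codes and their efficiencies, arXiv:2203.09719 (2022).

[11] D. M. McCandlish and A. Stoltzfus, Modeling evolution using the probability of fixation: history and implications, *Q. Rev. Biol.* **89**, 225 (2014).

[12] J. Berg, S. Willmann and M. Lässig, Adaptive evolution of transcription factor binding sites, *BMC Evol. Biol.* **4**, 42 (2004).

[13] G. Sella and A. E. Hirsh, The application of statistical physics to evolutionary biology, *PNAS* **102**, 9541 (2005).

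[14] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, *J. Optim. Theory Appl.* **109**, 475 (2001).

[15] R. E. Blahut, Computation of channel capacity and rate-distortion functions, *IEEE Trans. Inf. Theory* **18**, 460 (1972).

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, *Proc. FOCS* (2024).

[17] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory* (Princeton University Press, 1970).
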